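# Wasserstein Order and Multiclass Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust risk of a classifier bounds its adversarial risk from above, which is a common reason for minimising it. We determine how far this reasoning extends for softmax regression with $k$ classes. There is a sample in the cube that an affine classifier labels correctly under every perturbation of size $1/20$, but on which every minimiser of the order-$p$ Wasserstein robust risk, for every radius of the ball, has accuracy $O((p+\log k)/k)$ against attacks of any fixed size. Lipschitz, spectral and all other symmetric convex penalties fail as $p=1$ does. For data separated at scale $\gamma$, order $\Theta(k\log(1/\gamma))$ is necessary and sufficient to resist attacks of size $\gamma/4$. The bounds extend to every superlinear convex transport cost.

## 1 Introduction

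Adversarial training (Madry et al., 2018) selects a model $f$ by minimising, for a loss $\ell_f$ and distribution $\mu$, the *adversarial risk*
$$\operatorname{adv}_\rho(f;\mu):=\int\sup_{\|\delta\|\le\rho}\ell_f(x+\delta,y)\,\mu(dx,dy).$$
The *distributionally robust risk*, $\operatorname{risk}(f;\mathcal P)$, is instead the supremum of $\operatorname{risk}(f;\nu):=\int\ell_f\,d\nu$ over $\nu\in\mathcal P$. When $\mathcal P$ is the order-1 Wasserstein ball of radius $\rho$ about $\mu$, Cranko et al. (2018) obtain
$$\operatorname{adv}_\rho(f;\mu)\le\operatorname{risk}(f;\mathcal P)\le\operatorname{risk}(f;\mu)+L(f),\tag{1}$$
where $L$ is a Lipschitz penalty. They show that the second inequality is exact for multiclass linear models, and they read the first as saying that robust risk minimisation also serves the adversarial objective.

For two separable classes this reading is justified: as the penalty vanishes, the minimisers approach a maximally robust linear classifier (Rosset et al., 2003; Faghri et al., 2021). With more classes there are three natural ways to get more out of (1). One can tune the radius, change the penalty, or use a Wasserstein ball of higher order $p$, which tightens the first inequality until it becomes an equality at $p=\infty$.

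We construct a sample on which the first two leave the adversarial accuracy within a logarithmic factor of chance, and on which the third reaches constant accuracy only when $p$ is proportional to the number of classes. The statement concerns the true adversarial accuracy of the minimisers, so a better certificate for them cannot help.

In Section 2 we fix notation; in Section 3 we give the sample and bound the accuracy of all minimisers (Theorem 1); in Section 4 we show that a sufficiently steep cost always succeeds (Theorem 2), identify the required order (Corollary 3), and show that the exponent in Theorem 2 is nearly optimal (Theorem 4); and Sections 5 and 6 discuss earlier work and conclude. Proofs are in the appendix.

## 2 Preliminaries

The input space is $X=(\mathbb R^d,\|\cdot\|)$, with dual norm $\|\cdot\|_*$ and standard basis $(e_j)$. The label set $Y$ has $k\ge2$ elements, and $[k]:=\{1,\dots,k\}$. A *sample* $\mu$ is the empirical distribution of $n$ points of $X\times Y$, repetitions allowed, in which every label occurs.

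A *model* $f$ consists of affine scores $f_y(x)=\langle w_y,x\rangle+b_y$. Its weight matrix $W$ has rows $w_y$. Its softmax probabilities and cross-entropy loss are
$$q_y(x):=\frac{e^{f_y(x)}}{\sum_z e^{f_z(x)}},\qquad \ell_f(x,y):=-\log q_y(x).$$
The *margins* at $(x,y)$ are the numbers $f_y(x)-f_z(x)$ for $z\ne y$. The point is *correct* if all its margins are positive. It is *$\varepsilon$-robust* if $(x+\delta,y)$ is correct whenever $\|\delta\|\le\varepsilon$, that is, if
$$f_y(x)-f_z(x)>\varepsilon\|w_y-w_z\|_*\quad\text{for all }z\ne y.$$
The *adversarial accuracy* $\operatorname{acc}_\varepsilon(f)$ is the $\mu$-mass of the $\varepsilon$-robust points. A sample is *$\gamma$-separable* if some model has $\operatorname{acc}_\gamma(f)=1$.

A *cost* is a convex, strictly increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The ratio $\psi(t)/t$ is nondecreasing, and $\psi$ is *superlinear* if this ratio is unbounded. For $\rho>0$ the *transport cost ball* is
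$$\mathcal B_{\psi,\rho}(\mu):=\bigl\{\operatorname{law}(x+\delta,y):\ (x,y)\sim\mu,\ \mathbb E\,\psi(\|\delta\|)\le\psi(\rho)\bigr\},$$
where $\delta$ is random and may depend on $(x,y)$. Labels are not transported. The cost $\psi(t)=t^p$ gives the Wasserstein ball of order $p$. Jensen's inequality gives $\mathbb E\|\delta\|\le\rho$ throughout the ball. Since an incorrect point has loss at least $\log2$,
$$(1-\operatorname{acc}_\rho(f))\log 2\le\operatorname{adv}_\rho(f;\mu)\le\operatorname{risk}(f;\mathcal B_{\psi,\rho}(\mu)).\tag{2}$$

The robust risk is finite and convex in $f$. It grows linearly in every direction except those that add one affine function to all scores, because a little mass can be moved to a point with a negative margin. Hence it has a minimiser.

A *symmetric penalty* is a convex function $\Omega(W)\in[0,\infty)$ with $\Omega(0)=0$ that is invariant under permutations of the rows and signed permutations of the columns. Examples include all positive multiples of the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and of their squares. For $\psi(t)=t$, the identity of Cranko et al. (2018, §3; 2021) reads
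$$\operatorname{risk}(f;\mathcal B_{\psi,\rho}(\mu))=\operatorname{risk}(f;\mu)+\rho\max_{y,z}\|w_y-w_z\|_*.\tag{3}$$
The last term is a symmetric penalty whenever $\|\cdot\|$ is an $\ell_r$ norm.

## 3 Adversarial accuracy of robust minimisers

Our sample is a decision list with two classes at each level. The label is determined by the position and sign of the first nonzero coordinate. That coordinate is small, and all later coordinates are large.

**Example (Signed decision list).** Let $k=2K\ge4$, $0<\gamma\le1/20$ and $\tau:=4\gamma$. Take $X=\mathbb R^K$ and $Y=[K]\times\{\pm1\}$.

Let $\Sigma\subseteq\{\pm1\}^K$ be a subgroup on which the coordinate functions are distinct nontrivial characters. Using $K$ nonconstant columns of a Sylvester–Hadamard matrix, we can take $|\Sigma|\le2K$. For each $j\in[K]$ and $\sigma\in\Sigma$, include $K+j$ copies of
$$\tau\sigma_je_j+\sum_{m>j}\sigma_me_m\quad\text{with label }(j,\sigma_j).$$
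We call $j$ the *level* of this point and of its label. The resulting sample $\mu_{k,\gamma}$ has at most $k^3$ points, all in $[-1,1]^K$. Each level has mass between $1/k$ and $3/k$, and classes at different levels differ in mass by at least $1/k^2$.

Consider the model
$$V_{(j,s)}(x):=\alpha_j(sx_j-2\gamma),\qquad\alpha_j:=(2/\gamma)^{K+1-j}.\tag{4}$$
Perturb a point of level $j$ by at most $\gamma$ in each coordinate. Its own score is at least $\gamma\alpha_j=2\alpha_{j+1}$. Later levels score at most $\alpha_{j+1}$, and all remaining scores are negative. So every margin is at least $1$, and $\mu_{k,\gamma}$ is $\gamma$-separable in every $\ell_r$ norm.

A cost enters our lower bounds only through its *steepness* between the size $\varepsilon$ of the attack and the separation $\gamma$:
$$\Psi:=\frac{\psi(8\gamma)}{\psi(\varepsilon/4)}.$$
For the Wasserstein ball of order $p$ this is $(32\gamma/\varepsilon)^p$.

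**Theorem 1.** *Let $\mu=\mu_{k,\gamma}$, let $\|\cdot\|$ be an $\ell_r$ norm with $1\le r\le\infty$, and let $0<\varepsilon\le\gamma$. Suppose $f$ minimises either*

*(a) $\operatorname{risk}(f;\mathcal B_{\psi,\rho}(\mu))$, for some superlinear cost $\psi$ and some $\rho>0$; or*

*(b) $\operatorname{risk}(f;\mu)+\Omega(W)$, for some symmetric penalty $\Omega$, in which case put $\Psi:=32\gamma/\varepsilon$.*

*Then*
$$\operatorname{acc}_\varepsilon(f)\le\frac3k\left(6+\frac{\log(k^6\Psi)}{\log(1/(5\gamma))}\right).\tag{5}$$

By (3), the theorem covers every order $1\le p<\infty$. For $\gamma=1/20$ it gives
$$\operatorname{acc}_\varepsilon(f)=O\!\left(\frac{p\log(1/\varepsilon)+\log k}{k}\right)$$
uniformly in $\rho$. For $\gamma=1/k$, fixed $p$, and $\varepsilon$ any fixed power of $1/k$, it gives $O(1/k)$, the order of accuracy of a constant classifier.

**Remark.** Adversarial training succeeds on the same sample with the same models. Its objective at radius $\gamma$ is convex and has infimum zero, as multiples of (4) show. By (2), any sufficiently accurate approximate minimiser has $\operatorname{acc}_\gamma=1$.

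The proof starts from the fact that the weights of correctly classified levels must decrease geometrically. A robust level with a large weight has a very large margin. Part of that margin can be spent on enlarging all later weights, which lowers the objective. This trade is blocked only near the end of the list, where margins are small, and near its beginning, where the weights are large enough to attract the transport budget. The two groups together contain about $\log\Psi/\log(1/\gamma)$ levels.

## 4 Steep transport costs

The bound (5) becomes trivial when the steepness is exponential in $k$. We next show that such a cost suffices for every sample and every norm.

**Theorem 2.** *Let $\mu$ be a $\gamma$-separable sample with inputs in the unit ball, where $0<\gamma\le1$. Let $0<\eta<1$ and $\varepsilon>0$. Suppose the cost $\psi$ satisfies*
$$\frac{\psi(\gamma/2)}{\psi(\varepsilon)}\ge\frac{4\log(2k/\eta)}{\eta}\left(\frac{13}{\gamma}\right)^{k-2}.\tag{6}$$
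*Then every minimiser of $\operatorname{risk}(f;\mathcal B_{\psi,\varepsilon}(\mu))$ has robust risk at most $\eta$ and $\operatorname{acc}_\varepsilon(f)\ge1-\eta/\log2$.*

Take $\psi(t)=t^p$ and $\varepsilon=\gamma/4$. The left side of (6) is then $2^p$, and $\Psi=128^p$ in (5). This gives the following.

**Corollary 3.** *There are absolute constants $c,C,k_0>0$ such that the following hold for even $k\ge k_0$, $0<\gamma\le1/20$ and the $\ell_\infty$ norm.*

*(a) If $p\ge Ck\log(1/\gamma)$, then on every $\gamma$-separable sample in the unit ball, every minimiser of the order-$p$ robust risk with $\rho=\gamma/4$ has $\operatorname{acc}_{\gamma/4}\ge0.99$.*

*(b) If $1\le p\le ck\log(1/\gamma)$, then on one such sample, every minimiser for every $\rho>0$ has $\operatorname{acc}_{\gamma/4}\le0.01$.*

### 4.1 The exponent

The signed decision list spends two classes on each factor of $1/\gamma$, whereas (6) allows one. If every point is required to be robust, a different sample and argument recover the full exponent.

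**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$ and $0<\gamma\le1/20$, and equip $\mathbb R^{k-1}$ with an $\ell_r$ norm. There is a $\gamma$-separable sample $\mu$ of at most $3k^2$ points in the unit ball such that, for every superlinear cost $\psi$, every $\rho>0$ and every $0<\varepsilon\le\gamma$, a minimiser of $\operatorname{risk}(f;\mathcal B_{\psi,\rho}(\mu))$ can have $\operatorname{acc}_\varepsilon(f)=1$ only if*
$$\Psi\ge\frac{c\,\varepsilon^2}{k^5\log(1/\varepsilon)}\left(\frac1{27\gamma}\right)^{k-2}.$$

**Remark.** Fix $k\ge5$, $1<p<\infty$ and a bound $n\ge3k^2$ on the sample size, and let $\gamma\to0$. Consider the largest attack that an order-$p$ minimiser resists at all points, with the best $\rho$ and on the worst $\gamma$-separable sample. By Theorem 2 with $\eta=1/(2n)$, and by Theorem 4, its size lies between
$$\gamma^{\,1+\frac{k-2}{p}+o(1)}\qquad\text{and}\qquad\gamma^{\,1+\frac{k-4}{p+2}-o(1)}.$$
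For example, the order needed to resist attacks of size $\gamma^2$ is $k+O(1)$.

## 5 Discussion

The passage from distributional to adversarial robustness has been studied mainly through inequalities between the two risks. Staib and Jegelka (2017) relate adversarial training to the order-$\infty$ ball; Sinha et al. (2018) certify robustness using strongly convex transport costs; Shafieezadeh-Abadeh et al. (2019) identify the order-1 risk of binary linear models with a regularised risk; and Cranko et al. (2018, 2021) extend that identity and prove (1). Transport-based objectives are used to train multiclass logistic regression against attacks by Wang et al. (2021) and Abdollahpoorrostam et al. (2026). For linear regression, Stefansson et al. (2026) find that several statistical properties hold uniformly over $2\le p\le\infty$. Corollary 3 shows that adversarial accuracy in multiclass problems depends strongly on $p$.

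The closest negative results we know are those of Tatsumi and Tanino (2014), who observe that standard multiclass support vector machines need not maximise the pairwise geometric margins, and Le et al. (2025), who show that robust cross-entropy need not rank models as robust classification error does. Theorem 1 is quantitative, and it holds for every minimiser across all radii, superlinear costs and symmetric penalties.

Several ingredients are borrowed. Exponential growth of weights along a decision list is classical for threshold functions (e.g. Beigel, 1994). The Lagrangian form of the robust risk is that of Blanchet and Murthy (2019), and we differentiate it using the theorem of Danskin (1967). Closing large gaps between the edge lengths of a minimum spanning tree, as in Theorem 2, is a standard way of reducing the spread of a point set.

Our lower bounds are worst-case statements about affine scores with cross-entropy loss, free intercepts and fixed labels. They apply to a softmax layer on fixed features, with attacks measured in feature space. We make no claim about networks trained end to end, and the gap between $p$ and $p+2$ in the last remark remains open.

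## 6 Conclusion

Minimising a distributionally robust risk can produce a multiclass linear model with adversarial accuracy near chance, even when a perfectly robust linear model exists. Tuning the radius or choosing another symmetric convex penalty does not prevent this. A steeper transport cost does, and the Wasserstein order required grows linearly with the number of classes.

## References

- A. Abdollahpoorrostam, E. Sharifian, B. Şen, M. Cuturi and D. Kuhn. Brenier meets adversarial training: optimal transport geometry for robust learning. arXiv:2609.31363, 2026.
- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.
- J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44, 2019.
- Z. Cranko, S. Kornblith, Z. Shi and R. Nock. Lipschitz networks and distributional robustness. arXiv preprint, 2018.
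- Z. Cranko, Z. Shi, X. Zhang, R. Nock and S. Kornblith. Generalised Lipschitz regularisation equals distributional robustness. *ICML*, 2021.
- J. Danskin. *The Theory of Max-Min*. Springer, 1967.
- F. Faghri, S. Gowal, C. Vasconcelos, D. Fleet, F. Pedregosa and N. Le Roux. Bridging the gap between adversarial robustness and optimization bias. arXiv:2102.08868, 2021.
- B. Le, T. Dao, B. Nguyen and H. Chu. Wasserstein robust classification error: surrogate loss misalignment and distributional attacks. arXiv:2510.10000, 2025.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- S. Rosset, J. Zhu and T. Hastie. Margin maximizing loss functions. *NIPS*, 2003.
- S. Shafieezadeh-Abadeh, D. Kuhn and P. Mohajerin Esfahani. Regularization via mass transportation. *JMLR* 20, 2019.
- A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
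- M. Staib and S. Jegelka. Distributionally robust deep learning as a generalization of adversarial training. *NIPS Workshop on Machine Learning and Computer Security*, 2017.
- E. Stefansson, D. Vävinggren and A. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.
- K. Tatsumi and T. Tanino. Support vector machines maximizing geometric margins for multi-class classification. *TOP* 22, 2014.
- J. Wang, R. Gao and Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.

## Appendix A. Two facts about minimisers

The derivative of $\ell_f(x,y)$ in the direction of a model $v$ is
$$D_v(x,y):=\sum_zq_z(x)\bigl(v_z(x)-v_y(x)\bigr).$$
Write $\pi_y$ for the mass of class $y$ and $H$ for Shannon entropy.

**Lemma 5.** *Suppose every class mean of $\mu$ has norm at most $1$ and the inputs have diameter at most $\Delta$. Let $f$ minimise a robust risk or a penalised risk. If two distinct classes $y,z$ each contain a correct sample point, then*
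$$\|w_y-w_z\|_*\ge\frac{|\pi_y-\pi_z|}{\Delta+1}.$$

*Proof.* The function $f_y-f_z$ changes sign on the inputs. So $w_y\ne w_z$, and $f_y-f_z$ vanishes somewhere in their convex hull.

In the robust case we first show $\rho\le1$. Put $\bar w=\sum_u\pi_uw_u$, and translate each class $u$ by a vector of norm $\rho$ on which $\bar w-w_u$ is maximal. The inequality $\log\sum_ue^{s_u}\ge H(\pi)+\sum_u\pi_us_u$ shows that the resulting risk is at least
$$H(\pi)+(\rho-1)\sum_u\pi_u\|\bar w-w_u\|_*,$$
since the intercepts cancel. The constant model $(\log\pi_u)_u$ has robust risk $H(\pi)$. As the weights of $f$ are not all equal, $\rho\le1$.

Thus $\mathbb E\|\delta\|\le1$ throughout the ball. In the penalised case take $\delta=0$. For each sample input $x$,
$$|q_y-q_z|(x+\delta)\le|f_y-f_z|(x+\delta)\le\|w_y-w_z\|_*(\Delta+\|\delta\|).$$
Add $t>0$ to $b_y$ and subtract $t$ from $b_z$. The second derivative of the loss along this line is at most $1$. So the objective increases by at most
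$$t\bigl((\Delta+1)\|w_y-w_z\|_*-(\pi_y-\pi_z)\bigr)+t^2/2.$$
The coefficient of $t$ must be nonnegative. Exchanging $y$ and $z$ completes the proof. ∎

For a superlinear cost and $\lambda>0$, define
$$\ell_g^\lambda(x,y):=\max_\delta\bigl(\ell_g(x+\delta,y)-\lambda\psi(\|\delta\|)\bigr),\qquad F(g):=\int\ell_g^\lambda\,d\mu.$$
Call a maximising $\delta$ a *worst-case perturbation*. Since $\ell_g^\lambda\ge\ell_g\ge0$, it satisfies
$$\ell_g(x+\delta,y)\ge\lambda\psi(\|\delta\|).\tag{7}$$

**Lemma 6.** *Let $f$ minimise the robust risk for a superlinear cost, and suppose its weights are not all equal. Then $f$ minimises $F$ for some $\lambda>0$. At any minimiser of $F$ we have $F\le\log k$, and for every direction $v$ there are worst-case perturbations $\delta(x,y)$ with*
$$\int D_v(x+\delta(x,y),y)\,d\mu\ge0.\tag{8}$$

*Proof.* Let $h(t)$ be the supremum of $\mathbb E\,\ell_f(x+\delta,y)$ subject to $\mathbb E\,\psi(\|\delta\|)\le t$. This function is finite, nondecreasing and concave. For a supergradient $\lambda\ge0$ at $t_0=\psi(\rho)>0$,
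$$h(t_0)-\lambda t_0=\sup_{t\ge0}\bigl(h(t)-\lambda t\bigr)=\int\sup_\delta\bigl(\ell_f(x+\delta,y)-\lambda\psi(\|\delta\|)\bigr)d\mu.$$
The loss is unbounded because the weights differ, so $\lambda>0$. Every model $g$ has robust risk at most $\lambda t_0+F(g)$, with equality at $f$. Hence $f$ minimises $F$, and $F(f)\le F(0)=\log k$.

By superlinearity, the maximum over $\delta$ can be restricted to a fixed compact set for all models near a given one. By Danskin's theorem, the one-sided derivative of this maximum is the largest derivative among its maximisers. This gives (8). ∎

## Appendix B. Proof of Theorem 1

If all weights of $f$ are equal, at most one class is correct and (5) holds. Assume otherwise. In case (a), take $\lambda$ and $F$ from Lemma 6. In case (b), put $\ell^\lambda:=\ell$ and $F:=\operatorname{risk}(\cdot\,;\mu)$, and regard $\delta=0$ as the only worst-case perturbation. Comparison with the zero model gives $F(f)\le\log k$ in this case too. Set
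$$B:=k^2,\qquad R:=\frac1{5\gamma}\ge4,\qquad\alpha:=(2/\gamma)^K,\qquad u_j:=\tau e_j+\sum_{m>j}e_m.$$
The point $u_j$ has label $(j,+)$.

### B.1 Symmetrisation

The group $\Sigma$ acts on inputs by changing signs, and on labels by $(j,s)\mapsto(j,\sigma_js)$. This action preserves $\mu$ and the norm. The induced action on models preserves the convex functions $F$, $\Omega$ and the robust risk. Let $\bar f$ be the average of the orbit of $f$. Then $\bar f$ minimises the original objective, and $F(\bar f)=F(f)$.

For $m\ne j$, some $\sigma\in\Sigma$ has $\sigma_j=1$ and $\sigma_m=-1$. Invariance therefore forces the weights at level $j$ to be multiples of $e_j$. Using also an element with $\sigma_j=-1$, we get
$$\bar f_{(j,s)}(x)=sa_jx_j+b_j.$$

We claim that $f$ and $\bar f$ have the same margins on the hyperplane $\{x_1=0\}$. Fix a worst-case perturbed point for $\bar f$ at each sample point. Evaluating the maximands at these points gives a convex lower bound on $F$ that is exact at $\bar f$. Since $F$ equals $F(\bar f)$ on the whole orbit of $f$, Jensen's inequality over the orbit is an equality for this lower bound. Log-sum-exp is strictly convex modulo constant vectors. Hence $f$ and $\bar f$ have the same score differences at all the chosen points.

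At level 1 we may choose these points to be the orbit of a single $x'$ with $x'_m\ne0$ for all $m\ge2$. Indeed, the loss depends on $x'_m$ only through an increasing function of $\cosh(a_mx'_m)$. If $x'_m=0$, resetting $\delta_m$ to zero neither lowers the loss nor raises the cost. By orthogonality of characters, the average of $\sigma x'$ over $\Sigma$ is $0$, and the average of $(1+\sigma_m)\sigma x'$ is $x'_me_m$. So the affine hull of the orbit contains $\{x_1=0\}$, which proves the claim.

Call level $j$ *firm* if $a_j>0$ and every margin of $\bar f$ at $u_j$ is at least $\varepsilon a_j$. Suppose a point of level $j\ge2$ is $\varepsilon$-robust for $f$. By the claim and symmetry, both $u_j$ and $u_j-\varepsilon e_j$ are correct for $\bar f$, so $j$ is firm. If there are $N$ firm levels, it follows that
$$\operatorname{acc}_\varepsilon(f)\le3(N+1)/k.\tag{9}$$
From now on we write $f$ for $\bar f$ and $\ell$ for its loss.

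### B.2 The size of the weights

Each level has mass at least $1/k$, and $\ell^\lambda$ is constant on it. So $\ell\le\ell^\lambda\le k\log k\le B$ at every sample point. In particular, every margin at a sample point is at least $-B$.

For $j<m$, the smaller margin of $u_j$ against level $m$, and the margin of $u_m$ against level $j$, are respectively
$$\tau a_j+b_j-|a_m|-b_m\qquad\text{and}\qquad\tau a_m+b_m-b_j.\tag{10}$$
Adding them, and using $\tau\le1/5$, gives
$$a_j\ge Ra_m\quad\text{if }j\text{ and }m\text{ are firm},\tag{11}$$
$$(1-\tau)|a_m|\le\tau a_j+B\quad\text{if }j\text{ is firm}.\tag{12}$$

Let $a_*:=\max_j|a_j|$. At a level $j$ attaining this maximum, move $u_j$ by $-t\operatorname{sign}(a_j)e_j$. Comparison with class $(j,-)$ shows that the loss becomes at least $2a_*(t-\tau)$. In case (a), therefore,
$$\lambda\psi(t)\ge2a_*(t-\tau)-B\qquad(t\ge0).\tag{13}$$

### B.3 Spending the margin of a firm level

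**Lemma 7.** *Let $j<i$ be firm levels. In case (a), assume that $\lambda\psi(\varepsilon/4)\ge\varepsilon a_j$. Then*
$$\varepsilon a_j\le2a_i+k^2+kR.$$

*Proof.* We may assume $\varepsilon a_j\ge B$, so that $a_j\ge20B$. By (12), $|a_m|\le a_j/2$ for all $m>j$. In case (a), convexity of $\psi$ gives
$$\lambda\psi(t)\ge4a_jt\qquad(t\ge\varepsilon/4).\tag{14}$$

Call a class *late* if its level exceeds $j$. Put $M:=11\alpha$. With $V$ as in (4), define
$$v_z:=V_z+M\quad\text{for late }z,\qquad v_z:=0\quad\text{otherwise}.$$
By symmetry, it suffices to bound $D_v(x',y)$ for $x'=u_t+\delta$ and $y=(t,+)$, where $\delta$ is any worst-case perturbation. Probabilities below are evaluated at $x'$.

*Levels $t>j$ with $\|\delta\|\le\gamma$.* The computation following (4) gives $v_y(x')-v_z(x')\ge1$ for all $z\ne y$. Hence $D_v\le-(1-q_y)\le0$. For $t=i$ we also have $q_{(i,-)}/q_y=e^{-2a_ix'_i}\ge e^{-a_i}$. So $D_v\le-e^{-a_i}/2$ at that level.

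*Levels $t>j$ with $\|\delta\|>\gamma$.* This occurs only in case (a). The loss of class $y$ is $\tfrac32a_*$-Lipschitz. By (7) and (13),
$$B+\tfrac32a_*\|\delta\|\ge2a_*(\|\delta\|-\tau)-B.$$
Thus $\|\delta\|\le4\tau+4B/a_*\le1$, and $|V_z(x')|\le3\alpha$ for all $z$. For each late $z$, including $y$, (7) and (14) give
$$q_z=e^{f_z(x')-f_y(x')-\ell(x',y)}\le e^{B+a_j\|\delta\|-4a_j\|\delta\|}\le e^{-2B}.$$
The late classes therefore have total probability at most $1/2$, and
$$D_v\le\tfrac12(M+3\alpha)-(M-3\alpha)=-\alpha\le-1.$$

*Levels $t\le j$.* Here $D_v=\sum_{z\text{ late}}q_zv_z(x')$. Fix a late class $z=(m,s)$ and put $\theta:=\alpha_m/M\le1$. Then $v_z(x')\le M(1+\theta sx'_m)\le Me^{\theta sx'_m}$. So $q_zv_z(x')\le Me^E$, where
$$E:=s(a_m+\theta)x'_m+b_m-f_y(x')-\ell(x',y).$$
We show that $E\le1-\varepsilon a_j/2$. Note that $|a_m+\theta|\le|a_m|+1\le a_j$.

If $t=j$, firmness gives
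$$E\le1-\varepsilon a_j+2a_j\|\delta\|-\ell(x',y).$$
The last two terms total at most $\varepsilon a_j/2$. This is immediate when $\|\delta\|\le\varepsilon/4$, and follows from (7) and (14) otherwise.

If $t<j$, compare $\delta$ with $\delta':=\delta_te_t+|\delta_m|e_j$. We have $\|\delta'\|\le\|\delta\|$, and both perturbations give the same value of $f_y$. Since $\delta$ is worst-case,
$$\ell(x',y)\ge\ell(u_t+\delta',y)\ge a_j(1+|\delta_m|)+b_j-f_y(x').$$
The first quantity in (10) is nonnegative, so
$$E\le(|a_m|+1-a_j)(1+|\delta_m|)+b_m-b_j\le1-(1-\tau)a_j\le1-\varepsilon a_j/2.$$
Summing over $z$ gives $D_v\le30k\alpha e^{-\varepsilon a_j/2}$ at every level $t\le j$.

*The penalty.* In case (b), modify $v$ so that it also decreases $a_j$ at the rate $S:=\sum_{m>j}\alpha_m\le\alpha$. A small step now transfers weight from $a_j$ to the smaller numbers $a_m$. The new vector $a$ is a convex combination of permutations of the old one, so $\Omega$ does not increase. The derivative of $F$ in this direction must therefore be nonnegative, which is (8).

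The modification leaves $D_v$ unchanged at levels $t>j$. At levels $t<j$ it adds $-S(q_{(j,+)}-q_{(j,-)})\le0$. At level $j$ it adds at most $2S\tau(1-q_y)\le k\alpha e^{-\varepsilon a_j}$.

*Conclusion.* Level $i$ has mass at least $1/k$. In both cases, (8) gives
$$0\le40k\alpha e^{-\varepsilon a_j/2}-\frac{e^{-a_i}}{2k}.$$
Hence $\varepsilon a_j\le2a_i+2\log(80k^2)+k\log(2/\gamma)$. Finally, $2\log(80k^2)\le k^2$ for $k\ge4$, and $\log(2/\gamma)=\log(10R)\le R$ for $R\ge4$. ∎

### B.4 Counting firm levels

Assume $N\ge3$, since otherwise (9) suffices. Let $i$ be the second-last firm level. Apply Lemma 5 to the positive classes of the last two firm levels, with $\Delta=k$. This gives $2a_i\ge1/(k^2(k+1))$, so $a_i\ge1/(3k^3)$. With $Q:=2k^5R/\varepsilon$,
$$\varepsilon Qa_i\ge(2+3k^5+3k^4R)a_i\ge2a_i+k^2+kR.\tag{15}$$

Among the $N-1$ firm levels $j\le i$, let $N_1$ have $a_j\le Qa_i$ and let $N_2$ have $a_j>Qa_i$. By (11), $R^{N_1-1}\le Q$.

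For a level $j$ of the second kind, (15) contradicts the conclusion of Lemma 7. So we are in case (a), and $\lambda\psi(\varepsilon/4)<\varepsilon a_j$. Also $B\le\varepsilon a_j$. Taking $t=2\tau=8\gamma$ in (13) gives
$$2\tau a_*\le B+\Psi\lambda\psi(\varepsilon/4)\le2\Psi\varepsilon a_j.$$
By (11), $R^{N_2-1}\le\Psi\varepsilon/\tau$. This also holds when $N_2=0$, because $\Psi\varepsilon/\tau\ge8$.

Multiplying the two bounds, and using $1/\tau=5R/4$, we obtain
$$R^{N-3}\le2k^5R\Psi/\tau\le k^6R^2\Psi.$$
Thus $N\le5+\log(k^6\Psi)/\log R$, and (9) proves the theorem. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

Let $f$ have $\operatorname{acc}_\gamma(f)=1$. Each difference $f_y-f_z$ with $y\ne z$ changes sign in the unit ball. So $w_y\ne w_z$, and
$$|f_y(x)-f_z(x)|\le\|w_y-w_z\|_*(1+\|x\|).\tag{16}$$

Take a minimum spanning tree of the weights in the dual norm, with edge lengths $d_1\le\dots\le d_{k-1}$. Define scale factors recursively by
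$$c_1:=\frac1{d_1},\qquad S_t:=\sum_{s\le t}c_sd_s,\qquad c_t:=\min\left\{c_{t-1},\frac{12S_{t-1}}{\gamma d_t}\right\}.$$
The $c_t$ are nonincreasing. The products $c_td_t$ are nondecreasing and at least $1$. Moreover $S_{k-1}\le\Lambda:=(13/\gamma)^{k-2}$.

Let $g$ be a model whose score difference across edge $t$ is $c_t$ times that of $f$. Every $g_y-g_z$ is $\Lambda$-Lipschitz.

Fix a sample point $(x,y)$, a label $z\ne y$, and $\|\delta\|\le\gamma/2$. Let $t$ be the largest edge index on the tree path from $y$ to $z$. Minimality of the tree gives $\|w_y-w_z\|_*\ge d_t$, so
$$c_t(f_y-f_z)(x+\delta)\ge\gamma c_td_t/2.$$
Let $u$ be the least index with $c_u=c_t$. Only edges with index below $u$ contribute to the difference between $g_y-g_z$ and $c_t(f_y-f_z)$. If $u=1$, that difference is zero. Otherwise $c_u<c_{u-1}$, and (16) bounds its absolute value at $x+\delta$ by
$$3S_{u-1}=\gamma c_ud_u/4\le\gamma c_td_t/4.$$
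Hence $(g_y-g_z)(x+\delta)\ge\gamma/4$. For arbitrary $\delta$ it follows that
$$(g_z-g_y)(x+\delta)\le-\frac\gamma4+\Lambda\left(\|\delta\|-\frac\gamma2\right)_+\le-\frac\gamma4+\frac{\Lambda\gamma}2\,\frac{\psi(\|\delta\|)}{\psi(\gamma/2)}.$$

Multiply $g$ by $4A/\gamma$, where $A:=\log(2k/\eta)$. For $s\ge0$ we have $\log(1+ke^{-A+s})\le ke^{-A}+s$. The robust risk of the scaled model is therefore at most
$$ke^{-A}+2A\Lambda\frac{\psi(\varepsilon)}{\psi(\gamma/2)}\le\eta,$$
by (6). A minimiser does at least as well, and (2) gives its accuracy. ∎

### C.2 Proof of Theorem 4

*The sample.* Put $\tau:=4\gamma$ and $e_k:=0$. Class $j\in[k]$ has $2k+j$ points: the points $\tau e_j\pm\frac12e_m$ for $j<m<k$, with the remainder being copies of $\tau e_j$. Thus $n\le3k^2$, all inputs lie in the unit ball, and distinct classes differ in mass by at least $1/n$. The scores $(2/\gamma)^{k-j}(x_j-2\gamma)$ for $j<k$, with score $0$ for class $k$, show $\gamma$-separability just as in (4).

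Let $f$ be a minimiser with $\operatorname{acc}_\varepsilon(f)=1$, and take $\lambda$ from Lemma 6. Let $\beta$ be the smallest margin on the sample. Robustness and Lemma 5 give
$$\beta\ge\varepsilon/(3n).\tag{17}$$

*A lower bound on $\lambda$.* For $j<z$, write $\varphi=f_j-f_z$ and $G=\max_{j<m<k}|\partial_m\varphi|$, with $G=0$ if this range is empty. The points of class $j$ give $\varphi(\tau e_j)\ge\beta+G/2$. Therefore
$$\varphi(\tau e_j+\tau e_z)\ge\beta+(\tfrac12-\tau)G.\tag{18}$$
Since $\varphi(\tau e_z)\le-\beta$, we get $\tau\,\partial_j\varphi\ge2\beta+\frac3{10}G$.

Put $L_j:=\max_{z>j}\partial_j(f_j-f_z)$. Then $\tau L_{k-1}\ge2\beta$. If $z$ attains $L_{j+1}$, one of $f_j-f_z$ and $f_j-f_{j+1}$ has $G\ge L_{j+1}/2$. So $L_j\ge L_{j+1}/(27\gamma)$, and
$$\tau L_1\ge2\beta(27\gamma)^{2-k}.$$

Let $z$ attain $L_1$. By (18), moving the sample point $(\tau e_z,z)$ by $2\tau e_1$ produces loss at least $\tau L_1$. Since $\ell_f^\lambda\le n\log k$ at every sample point,
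$$\lambda\psi(8\gamma)\ge2\beta(27\gamma)^{2-k}-n\log k.\tag{19}$$

*An upper bound on $\lambda$.* Define $T\ge1$ by
$$\varepsilon T:=6\beta+4\log(151n^2k^3/\varepsilon^2).$$
We claim that
$$\lambda\psi(\varepsilon/2)<11kT.\tag{20}$$

Suppose not. Join two classes when their weights are within distance $T$, and choose a representative in each connected component. Let $h_y$ be $f_y$ minus the score of its representative. Inequality (16) applies to $f$, so $|h_y(x)|\le kT(1+\|x\|)$. Take the direction $v:=2h-f$. Within a component, $v_y-v_z=f_y-f_z$. Let $x'=x+\delta$ be a worst-case perturbation of a sample point $(x,y)$.

First suppose $\|\delta\|\le\varepsilon/2$. By robustness, each margin $m_z:=f_y(x')-f_z(x')$ lies between one half and three halves of its unperturbed value. A class $z\neq y$ in the component of $y$ contributes $-q_zm_z\le0$ to $D_v(x',y)$. A class in another component has $m_z\ge\varepsilon T/2$, and contributes at most
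$$e^{-m_z}(m_z+12kT)\le\frac{25k}\varepsilon m_ze^{-m_z}\le\frac{25k}\varepsilon e^{-\varepsilon T/4}.$$
The pair of classes realising $\beta$ has weights within $\beta/\varepsilon\le T$, so it lies in one component. Since $q_y\ge1/k$, its contribution at the point realising $\beta$ is at most $-\beta e^{-3\beta/2}/(2k)$.

Now suppose $s:=2\|\delta\|/\varepsilon>1$. We have $\sum_zq_z(f_z-f_y)=\ell_f-H(q)$. By (7) and convexity of $\psi$, $\ell_f(x',y)\ge s\lambda\psi(\varepsilon/2)\ge11kTs$. Hence
$$D_v(x',y)\le\log k-11kTs+4kT(2+\|\delta\|)\le\log k-kTs\le-1.$$

Combining the two cases, every choice of worst-case perturbations satisfies
$$\int D_v\,d\mu\le\frac{25k^2}\varepsilon e^{-\varepsilon T/4}-\frac{\beta e^{-3\beta/2}}{2nk}<0,$$
where the last inequality follows from (17) and the definition of $T$. This contradicts (8) and proves (20).

*Conclusion.* By (19) and (20),
$$2\beta(27\gamma)^{2-k}\le n\log k+11kT\Psi.$$
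Divide by $\beta$, and use (17), $n\le3k^2$ and $\Psi\ge1$. For an absolute constant $C$,
$$(27\gamma)^{2-k}\le C\,\frac{k^5\log(1/\varepsilon)}{\varepsilon^2}\,\Psi,$$
which is the stated bound. ∎
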